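# Primal-dual algorithm with long steps for nonconvex problems without duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Chambolle–Pock algorithm, with constant steps and exact global proximal maps, finds a global minimizer of $f(x)+g(Lx)$ for nonsmooth, nonconvex $f$ and $g$ in finite dimension. Suppose that $f$ and $g$ are lower semicontinuous and semialgebraic, have bounded domains, and satisfy a condition on their flat faces. We prove that, for almost every tilt and shift that leave the problem feasible, the duality gap is zero if and only if the algorithm converges linearly to a global minimizer from every starting point for all sufficiently long primal steps, the product of the two steps being fixed. Weak convexity is not needed. The face condition admits binary, sparsity and rank constraints, and an example shows that it cannot be dropped. We also prove global convergence for rank-truncated semidefinite programming under an eigenvalue condition, and for Douglas–Rachford on binary feasibility problems whose linear relaxation has a single, binary solution.

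## 1. Introduction

This paper concerns the composite problem
$$\inf_{x\in X}\ f(x)+g(Lx),\tag{1}$$
where $X,Y$ are Euclidean spaces, $L:X\to Y$ is linear, and $f,g$ are proper lower semicontinuous (lsc) functions that have affine minorants. For convex data, the algorithm of Chambolle and Pock (2011) converges from any starting point as soon as a saddle point exists. The same iteration, and its special case the Douglas–Rachford method, is widely used as a heuristic for nonconvex data.

Most of the nonconvex theory concerns stationary points. Li and Pong (2016) and Themelis and Patrinos (2020) require one smooth term, and the preprint arXiv:2612.33527 treats weakly convex–strongly concave problems. Atenas and Solodov (2026) obtain stationarity of cluster points for splitting methods without smoothness. Möllenhoff et al. (2015) prove convergence when one term compensates the nonconvexity of the other, and Evens, Latafat and Patrinos (2023) assume semimonotonicity at a solution. Global results for nonconvex Douglas–Rachford are known for special configurations: a sphere and a line (Benoist, 2015), or problems in which one set is a half-space or a hyperplane (Aragón Artacho, Borwein and Tam, 2016; Bauschke and Dao, 2017).

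Our starting point is the work of Bednarczuk, Tran and Syga (2024). They take $f$ to be $\rho$-weakly convex and $g$ convex, and assume that the nonconvex Lagrangian has a saddle point, so that the duality gap is zero. Under their inf-sharpness condition, and with a primal step satisfying $\sigma\rho<1$, they prove convergence from a neighbourhood of the saddle points. Two questions remain. Can the algorithm reach a saddle point from anywhere? And is the absence of a duality gap enough?

Our answers come from abandoning the restriction $\sigma\rho<1$ and taking $\sigma$ large. We assume throughout that the proximal subproblems are solved globally. This can be done explicitly for many nonconvex terms, for example by rounding, thresholding or truncating a spectrum.

The main result is Theorem 4. Let $f,g$ be semialgebraic and face-convex (Definition 1), with bounded domains. For almost every $(c,b)$ for which the problem
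$$\inf_{x\in X}\ f(x)-\langle c,x\rangle+g(Lx+b)\tag{2}$$
is feasible, exactly one of the following holds when the product of the steps is fixed.

- The duality gap is zero, and for all large $\sigma$ every run converges linearly to the global minimizer.
- The duality gap is positive, and for all large $\sigma$ no run converges.

The step threshold in this theorem depends on the problem and is not explicit. Theorems 2 and 5 give explicit thresholds under quadratic growth of the Lagrangian and for semidefinite programs.

Several ingredients are borrowed. The metric of Section 4 is that of He and Yuan (2012). The dual estimates follow the analysis of dual subgradient methods (Nedić and Ozdaglar, 2009), and the use of Sard's theorem follows Drusvyatskiy, Ioffe and Lewis (2016). Comparing a restricted proximal step only with an optimal point is the idea behind weak proximal oracles (Allen-Zhu et al., 2017; Garber, Livney and Sabach, 2023; Garber, 2026). Those works design damped or averaged methods for convex problems, whereas we leave the nonconvex iteration unchanged.

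The main difficulty is that the Lagrangian may be flat along a whole face, where the usual Fejér inequality can fail. We repair it with a second Lyapunov function, built from the part of the dual variable that is normal to the image of this face.

Sections 2 and 3 introduce face-convex functions and regular saddle points, and show that regularity is generic. Section 4 contains the algorithm and its basic estimates. Section 5 proves convergence to a regular saddle point, and Section 6 proves the main theorem. Section 7 gives applications and counterexamples.

## 2. Preliminaries

We write $\iota_K$ for the indicator function of $K$, and
$$\operatorname{prox}_{\sigma f}(\xi)=\operatorname*{argmin}_x\Big\{f(x)+\tfrac1{2\sigma}\|x-\xi\|^2\Big\}.$$
This set is nonempty under our assumptions. If $x\in\operatorname{prox}_{\sigma f}(\xi)$ and $p=(\xi-x)/\sigma$, expanding the square gives
$$f(x')\ge f(x)+\langle p,x'-x\rangle-\tfrac1{2\sigma}\|x'-x\|^2\qquad(x'\in X).\tag{3}$$
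Thus $p$ is a global proximal subgradient whose constant depends on the step and not on $f$. For convex $f$ the last term can be omitted.

If $\varphi$ is proper and lsc with bounded domain, then it is bounded below, its biconjugate $\varphi^{**}$ is its convex hull, and
$$\operatorname{argmin}(\varphi^{**}-\langle s,\cdot\rangle)=\operatorname{conv}\operatorname{argmin}(\varphi-\langle s,\cdot\rangle)\tag{4}$$
for every $s$ (see Rockafellar and Wets, 1998, Corollary 3.47).

We use the following consequence of stratification (van den Dries and Miller, 1996, Section 4).

**Lemma 1.** *Let $\Gamma$ be a semialgebraic set of dimension $k$, let $\Gamma_0\subset\Gamma$ be semialgebraic, and let $\Pi$ be a linear map. There is a semialgebraic set $Z$ of dimension less than $k$ with the following property. Near each point of $\Gamma\setminus Z$, the set $\Gamma$ is a $k$-dimensional $C^1$ manifold on which $\Pi$ has constant rank, and which is either contained in $\Gamma_0$ or disjoint from it.*

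**Definition 1 (Face-convexity).** A *face* of $f$ is a nonempty set of the form $\operatorname{argmin}(f-\langle p,\cdot\rangle)$. It is *solid* if it has an interior point relative to its affine hull. The function $f$ is *face-convex* if all its solid faces are convex.

**Example 1.** The following functions are face-convex.

(a) Functions whose graph contains no segment, since their solid faces are points. This includes any function whose domain is finite or lies in a sphere, and the function $|\|x\|^2-a|$ restricted to a ball.

(b) Functions $h+\iota_Z$, where $Z$ is a real algebraic set and $h$ is either convex or a polynomial restricted to a convex set. Indeed, let $M$ be the affine hull of a solid face. The set $Z$ contains an open subset of $M$, hence all of $M$. A polynomial that is affine on an open subset of $M$ is affine on $M$. In both cases the face is the set of minimizers of a convex function on $M$. This class contains convex functions, mixed-binary convex models, and polynomial objectives with sparsity or rank constraints.

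(c) Separable sums of face-convex functions, since their faces are products.

## 3. Primal-dual relationship for the nonconvex composite problem

For $v=(x,w)\in X\times Y$ put
$$\varphi(v)=f(x)+g(w),\qquad Av=Lx-w,\qquad \mathcal L(v,y)=\varphi(v)+\langle Av,y\rangle .$$
Minimizing over $w$ gives the familiar Lagrangian $f(x)+\langle Lx,y\rangle-g^*(y)$. The primal and dual values are
$$\mathsf P=\inf\{\varphi(v):Av=0\},\qquad \mathsf D=\sup_y\inf_v\mathcal L(v,y),$$
and $\mathsf P-\mathsf D\ge0$ is the *duality gap*.

If $\operatorname{dom}f$ is bounded, convex duality shows that $\mathsf D$ is the value of the *convexified problem* $\min\{\varphi^{**}(v):Av=0\}$, attained when finite. The dual problem has a solution if, in addition, $0\in\operatorname{int}A(\operatorname{dom}\varphi^{**})$.

A pair $(v^*,y^*)$, with $v^*=(x^*,w^*)$, is a *saddle point* if $Av^*=0$ and $v^*$ minimizes $\mathcal L(\cdot,y^*)$. Then $\mathsf P=\mathsf D$ and $x^*$ is a global minimizer of (1). Given a saddle point, we write
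$$\ell(v)=\mathcal L(v,y^*)-\mathsf P=\ell_f(x)+\ell_g(w),\qquad F=\{v:\ell(v)=0\},$$
where
$$\ell_f(x)=f(x)-f(x^*)+\langle L^*y^*,x-x^*\rangle\ge0,\qquad \ell_g(w)=g(w)-g(w^*)-\langle y^*,w-w^*\rangle\ge0 .$$
The set $F$ is the product of a face of $f$ and a face of $g$.

### 3.1. Regular saddle points

**Definition 2 (Regularity).** A saddle point is *regular* if

- (R1) $F$ is convex and $v^*$ lies in its relative interior;
- (R2) $v^*$ is the only point of $F$ with $Av=0$;
- (R3) there is $\alpha>0$ such that $\ell(v)\ge\alpha\operatorname{dist}^2(v,F)$ for all $v$ near $v^*$.

**Lemma 2.** *Let $f,g$ have bounded domains and let $(v^*,y^*)$ be regular. Then the following hold for $v\in\operatorname{dom}\varphi$.*

1. *For each $a>0$, the function $\ell$ is bounded away from zero on $\{\operatorname{dist}(\cdot,F)\ge a\}$.*
2. *For each $a>0$ there is $K_a$ with $\operatorname{dist}^2(v,F)\le a\|v-v^*\|^2+K_a\ell(v)$.*
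3. *There is $C$ with $\|v-v^*\|^2\le C(\|Av\|^2+\ell(v))$.*

**Proof.** Statement 1 follows from lower semicontinuity and compactness.

Let (R3) hold for $\|v-v^*\|\le r$. In this ball, statement 2 is immediate. Outside it, statement 2 is trivial if $\operatorname{dist}^2(v,F)\le ar^2$. Otherwise it follows from statement 1, because the distance is bounded on $\operatorname{dom}\varphi$.

By (R1) and (R2), $A$ is injective on $E=\operatorname{span}(F-v^*)$. Projecting $v$ onto $F$ therefore gives $\|v-v^*\|\le C(\|Av\|+\operatorname{dist}(v,F))$. Statement 2 with a small $a$ now gives statement 3. ∎

Problem (2) is problem (1) for the functions $f-\langle c,\cdot\rangle$ and $g(\cdot+b)$. When we discuss (2), the notation above refers to these functions.

**Proposition 1.** *Let $f,g$ be semialgebraic and face-convex, with bounded domains. For almost every $(c,b)$, if problem (2) has $\mathsf P=\mathsf D<\infty$, then its primal and dual solutions are unique and form a regular saddle point. Moreover, with $s^*=-A^*y^*$, there is a constant $C$ such that*

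- *(R4) whenever $s=(p,y)\in\partial\varphi^{**}(v)$ and $(v,s)$ is close enough to $(v^*,s^*)$,*
$$\varphi(v)=\varphi^{**}(v)\qquad\text{and}\qquad\|s-s^*\|\le C(\|p+L^*y\|+\|Av\|).$$

**Proof.** For the unperturbed functions, let $\Gamma$ be the graph of $\partial\varphi^{**}$, and let $\Gamma_0=\{(v,s)\in\Gamma:\varphi(v)=\varphi^{**}(v)\}$. Both sets are semialgebraic. By Minty's theorem, $(v,s)\mapsto v+s$ is a bijection from $\Gamma$ onto $X\times Y$, so $\dim\Gamma=\dim(X\times Y)$. Apply Lemma 1 with $\Pi(v,s)=s$, and define
$$\Theta(x,w,p,y)=(p+L^*y,\ w-Lx).$$
The points of $\Gamma$ with $\Theta=(c,b)$ correspond to the primal-dual solutions of the convexification of (2). They form a convex set.

We discard three null sets of parameters:

- the image $\Theta(Z)$;
- the critical values of $\Theta$ on $\Gamma\setminus Z$, by Sard's theorem;
- the pairs with $b$ on the boundary of the convex set $\operatorname{dom}g^{**}-L\operatorname{dom}f^{**}$.

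Fix any other pair with $\mathsf P=\mathsf D<\infty$. Passing to the perturbed functions only translates $\Gamma$ and $\Gamma_0$, so we may assume $(c,b)=0$.

The set $\Gamma\cap\Theta^{-1}(0)$ is nonempty by convex duality. It is also convex and discrete, so it is a single point $(v^*,s^*)$. Hence the convexified problem and the dual problem have unique solutions. Problem (1) has a minimizer by compactness, and every minimizer solves the convexified problem because $\mathsf P=\mathsf D$. Therefore $x^*$ is the unique minimizer, $(v^*,s^*)\in\Gamma_0$, and $(v^*,y^*)$ is a saddle point satisfying (R2).

Near $(v^*,s^*)$, the manifold $\Gamma$ lies in $\Gamma_0$ and $\Theta|_\Gamma$ is a diffeomorphism. This proves (R4).

By (4), the fibre $\{v:(v,s^*)\in\Gamma\}$ equals $\operatorname{conv}F$. By the constant rank theorem it is a manifold near $v^*$, so $v^*$ lies in its relative interior. Since $\Gamma$ lies locally in $\Gamma_0$, the sets $F$ and $\operatorname{conv}F$ coincide near $v^*$. Both factors of $F$ are therefore solid faces, and face-convexity gives (R1).

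The constant rank theorem also gives $\operatorname{dist}(v',F)\le C\|s'-s^*\|$ for $(v',s')\in\Gamma$ near $(v^*,s^*)$. For $v$ near $v^*$, apply this to $v'=\operatorname{prox}_{\ell^{**}}(v)$ and $s'=s^*+v-v'$. Since $\frac12\|v-v'\|^2\le\ell^{**}(v)\le\ell(v)$, we get
$$\operatorname{dist}(v,F)\le(1+C)\|v-v'\|\le(1+C)\sqrt{2\ell(v)},$$
which is (R3). ∎

## 4. Primal-dual algorithm with long steps

We write the algorithm in the form used by Möllenhoff et al. (2015), which makes sense for nonconvex $g$.

> **Algorithm 1.** Choose $(x_0,y_0)\in X\times Y$ and $\sigma,\tau>0$ with $\sigma\tau\|L\|^2\le1$. For $n\ge1$:
> $$\begin{aligned}x_n&\in\operatorname{prox}_{\sigma f}(x_{n-1}-\sigma L^*y_{n-1}),\\ w_n&\in\operatorname{prox}_{g/\tau}\big(L(2x_n-x_{n-1})+y_{n-1}/\tau\big),\\ y_n&=y_{n-1}+\tau\big(L(2x_n-x_{n-1})-w_n\big).\end{aligned}$$

A *run* is any sequence generated in this way, with ties broken arbitrarily. For convex $g$, the last two lines are the proximal step for $g^*$, and we recover the primal-first iteration of Bednarczuk, Tran and Syga with $\theta=1$. For $L=I$ and $\sigma\tau=1$, the sequence $x_n-\sigma y_n$ is the Douglas–Rachford sequence.

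Put $v_n=(x_n,w_n)$, $z_n=(x_n,y_n)$, and
$$p_n=\frac{x_{n-1}-x_n}{\sigma}-L^*y_{n-1},\qquad s_n=(p_n,y_n),\qquad e_n=p_n+L^*y_n .$$
Define also
$$\|(x,y)\|_M^2=\frac{\|x\|^2}\sigma-2\langle Lx,y\rangle+\frac{\|y\|^2}\tau,\qquad\delta_n=\tfrac12\|z_n-z_{n-1}\|_M^2 .$$
Completing the square in either variable gives
$$\max\Big\{\frac{\|y-\tau Lx\|^2}\tau,\frac{\|x-\sigma L^*y\|^2}\sigma\Big\}\le\|(x,y)\|_M^2\le\frac{\|y-\tau Lx\|^2}\tau+\frac{\|x\|^2}\sigma.\tag{5}$$

**Proposition 2.** *Every run satisfies, for $n\ge1$ and all $v=(x,w)$,*
$$\varphi(v)\ge\varphi(v_n)+\langle s_n,v-v_n\rangle-\tfrac1{2\sigma}\|x-x_n\|^2-\tfrac\tau2\|w-w_n\|^2,\tag{6}$$
$$(y_n-\tau Lx_n)-(y_{n-1}-\tau Lx_{n-1})=\tau Av_n,\qquad 2\delta_n\ge\max\{\tau\|Av_n\|^2,\sigma\|e_n\|^2\}.\tag{7}$$
*Moreover, for every $z=(x,y)$,*
$$\tfrac12\|z_{n-1}-z\|_M^2-\tfrac12\|z_n-z\|_M^2=\delta_n+\langle s_n+A^*y,\ v_n-(x,Lx)\rangle.\tag{8}$$

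**Proof.** Inequality (6) is the sum of (3) for $f$ and for $g$. The identity in (7) is the update of $y_n$, and the inequality in (7) is (5) applied to $z_{n-1}-z_n$.

The operator $M$ of the quadratic form satisfies $M(z_{n-1}-z_n)=(e_n,-Av_n)$. The left side of (8) therefore equals
$$\delta_n+\langle e_n,x_n-x\rangle-\langle Av_n,y_n-y\rangle .$$
This rearranges to $\delta_n+\langle p_n+L^*y,x_n-x\rangle+\langle y_n-y,w_n-Lx\rangle$, which is the right side. ∎

The first consequence is that the averages of any run nearly solve the convexified problem, although the algorithm never uses $f^{**}$ or $g^{**}$.

**Theorem 1.** *Let $\operatorname{dom}f$ and $\operatorname{dom}g$ have finite diameters $D_f,D_g$, let $\mathsf D<\infty$, and put $\omega=D_f^2/(2\sigma)+\tau D_g^2/2$. For every run, the averages $\bar v_N=\frac1N\sum_{n=1}^Nv_n$ satisfy*
$$\|A\bar v_N\|=O(N^{-1/2}),\qquad\varphi^{**}(\bar v_N)\le\frac1N\sum_{n=1}^N\varphi(v_n)\le\mathsf D+\omega+O(N^{-1}).$$
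*In particular, if $(v_n)$ converges for some run, then $\mathsf P-\mathsf D\le\omega$.*

**Proof.** By (6), the affine function $\varphi(v_n)+\langle s_n,\cdot-v_n\rangle-\omega$ minorizes $\varphi$, hence also $\varphi^{**}$. Evaluate it at a solution $(\hat x,L\hat x)$ of the convexified problem, and sum (8) with $z=(\hat x,0)$:
$$\tfrac12\|z_N-z\|_M^2+\sum_{n=1}^N\big(\varphi(v_n)-\mathsf D-\omega\big)\le\tfrac12\|z_0-z\|_M^2 .$$
Together with Jensen's inequality, this proves the bounds on the values. Since $\varphi$ is bounded below, it also gives $\|z_N-z\|_M^2=O(N)$. Then (5) and (7) give $N\|A\bar v_N\|=O(\sqrt N)$.

If $v_n\to v$, then $Av=0$, and $\varphi(v)\le\mathsf D+\omega$ by lower semicontinuity. ∎

For a saddle point $(v^*,y^*)$, put
$$V_n=\tfrac12\|z_n-(x^*,y^*)\|_M^2,\qquad\pi_n=s_n+A^*y^*=(p_n+L^*y^*,\ y_n-y^*).$$
Identity (8) becomes
$$V_{n-1}-V_n=\delta_n+\langle\pi_n,v_n-v^*\rangle.\tag{9}$$
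When the Lagrangian has no flat directions in the nonconvex variables, a long step makes the last term nonnegative.

**Theorem 2.** *Let $(v^*,y^*)$ be a saddle point with $\ell_f(x)\ge\frac\alpha2\|x-x^*\|^2$ for all $x$, where $\alpha>0$. Assume that $g$ is convex, or that $\ell_g(w)\ge\frac\tau2\|w-w^*\|^2$ for all $w$. If $\sigma>1/\alpha$, then every run satisfies*
$$\sum_{n\ge1}\|x_n-x^*\|^2\le\frac{2V_0}{\alpha-1/\sigma}.$$

**Proof.** By (3),
$$\langle p_n+L^*y^*,x_n-x^*\rangle\ge\ell_f(x_n)-\tfrac1{2\sigma}\|x_n-x^*\|^2\ge\tfrac12(\alpha-1/\sigma)\|x_n-x^*\|^2 .$$
In the same way, $\langle y_n-y^*,w_n-w^*\rangle\ge0$ under either assumption on $g$. Now sum (9). ∎

**Remark 1.** The threshold is sharp. Let $L=0$, $g=\iota_{\{0\}}$, $\operatorname{dom}f=\{0,1\}$, $f(0)=0$ and $f(1)=\alpha/2$. Then $x_n\equiv1$ is a run whenever $\sigma\le1/\alpha$.

For convex $g$, inf-sharpness with constant $\mu$ at a unique saddle point implies $\ell_f(x)\ge\mu\|x-x^*\|$. If $\operatorname{dom}f$ is bounded, Theorem 2 then applies for $\sigma>D_f/(2\mu)$.

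## 5. Convergence to a regular saddle point

The growth assumption of Theorem 2 is not generic: it fails for a linear program in standard form with a nondegenerate solution. Along a flat face, nothing in (9) directly compensates the quadratic error in (6). The next theorem covers this case.

**Theorem 3.** *Let $f,g$ have bounded domains and let $(v^*,y^*)$ be a regular saddle point. Fix $\kappa>0$ with $\kappa\|L\|^2\le1$, and fix $R<\infty$. If the set $Y^*$ of dual solutions is bounded, $R=\infty$ is also allowed. Then there is $\sigma_0$ such that, for $\sigma\ge\sigma_0$ and $\tau=\kappa/\sigma$, every run with $\|x_0\|,\|y_0\|\le R$ satisfies*
$$\sum_n\|v_n-v^*\|^2<\infty\qquad\text{and}\qquad f(x_n)+g(w_n)\to\mathsf P .$$

**Proof.** Let $\varepsilon=\max\{1/\sigma,\tau\}$ and assume $\varepsilon\le1$. Both $1/\sigma$ and $\tau$ are constant multiples of $\varepsilon$. The constants $C,C_1,C_2$ below do not depend on $\sigma$, on $n$, or on the run. The symbol $o(1)$ denotes a quantity that tends to zero as $\sigma\to\infty$, uniformly in $n$ and in the run.

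*Step 1: preliminary bounds.* Let $\hat v_n$ be the projection of $v_n$ onto $F$, and put
$$r_n=\|v_n-v^*\|,\qquad d_n=\|v_n-\hat v_n\|,\qquad\ell_n=\ell(v_n),\qquad G_n=\delta_n+\ell_n,$$
$$\eta_n=y_n-y^*-\tau L(x_n-x^*),\qquad a_n=\|\pi_n+A^*\eta_n\| .$$
By (6) and (7), for all $v$,
$$\ell(v)\ge\ell_n+\langle\pi_n,v-v_n\rangle-\tfrac\varepsilon2\|v-v_n\|^2,\qquad\eta_n-\eta_{n-1}=\tau Av_n.\tag{10}$$
We have $\pi_n+A^*\eta_n=(e_n,0)-\tau A^*L(x_n-x^*)$ and $e_n=(x_{n-1}-x_n)/\sigma+L^*(y_n-y_{n-1})$.

From now on $n\ge2$, so that $x_{n-1}$, $x_n$ and $w_n$ lie in fixed bounded sets. We claim that
$$a_n\le C\varepsilon,\qquad\varepsilon r_n^2\le CG_n,\qquad\varepsilon d_n^2\le o(1)G_n,\qquad a_nd_n\le o(1)G_n.\tag{11}$$
The first bound follows from $\|y_n-y_{n-1}\|\le C\tau$. The second follows from Lemma 2(3) and (7). Lemma 2(2) gives $\varepsilon d_n^2\le(Ca+\varepsilon K_a)G_n$ for every $a>0$, which is the third. Finally, (7) gives $a_n^2\le2\|e_n\|^2+C\varepsilon^2r_n^2\le C\varepsilon G_n$. Combined with the third bound, this gives the fourth.

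*Step 2: the normal part of the dual variable.* Let $E=\operatorname{span}(F-v^*)$. Let $\Pi_E$ and $\Pi_N$ be the orthogonal projections onto $E$ and onto $N=(AE)^\perp\subset Y$. Define
$$U_n=\frac{\|\Pi_N\eta_n\|^2}{2\tau},\qquad m_n=\|\Pi_E\pi_n\|,\qquad h_n=\langle\pi_n,v_n-\hat v_n\rangle .$$
Taking $v=\hat v_n$ in (10) shows that $h_n\ge-\varepsilon d_n^2/2$. Since $A\hat v_n\in AE$,
$$U_n-U_{n-1}\le\langle\Pi_N\eta_n,Av_n\rangle=\langle A^*\Pi_N\eta_n,\ v_n-\hat v_n\rangle .$$
The kernel of $\Pi_EA^*$ is $N$, so
$$\|\eta_n-\Pi_N\eta_n\|\le C\|\Pi_EA^*\eta_n\|\le C(m_n+a_n).$$
Hence $\|A^*\Pi_N\eta_n+\pi_n\|\le C_1(m_n+a_n)$ for some $C_1>0$, and (11) gives
$$U_{n-1}-U_n\ge h_n-C_1d_nm_n-o(1)G_n.\tag{12}$$

*Step 3: a short move inside the face.* Choose $r_0>0$ such that $v^*+\xi\in F$ whenever $\xi\in E$ and $\|\xi\|\le r_0$. By (11), we can fix $t\in(0,1]$, independently of $\sigma$, $n$ and the run, such that $\frac32t\varepsilon r_n^2\le G_n/4$.

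Take $\xi\in E$ with $\|\xi\|\le1$ and $\langle\pi_n,\xi\rangle=m_n$, and put
$$\lambda=\min\{r_0,\ C_1d_n/t\},\qquad v=\hat v_n+t(v^*+\lambda\xi-\hat v_n).$$
By convexity $v\in F$, so $\ell(v)=0$. Since $\|\hat v_n-v^*\|\le r_n$, we have $\|v-v_n\|\le d_n+tr_n+t\lambda$. Also,
$$\langle\pi_n,v-v_n\rangle=-(1-t)h_n-t\langle\pi_n,v_n-v^*\rangle+t\lambda m_n .$$
Insert these relations in (10), divide by $t$, and use (9):
$$V_{n-1}-V_n\ge\delta_n+\frac{\ell_n}t-\Big(\frac1t-1\Big)h_n+\lambda m_n-\frac{3\varepsilon}2\Big(\frac{d_n^2}t+tr_n^2+t\lambda^2\Big).$$
The error in $r_n^2$ now carries the small factor $t$. The price is the term $-h_n/t$, which (12) cancels. Indeed, put $W_n=V_n+U_n/t$. Using (11), (12), $\lambda\le C_1d_n/t$ and the lower bound on $h_n$, we obtain
$$W_{n-1}-W_n\ge\big(\tfrac34-o(1)\big)G_n-(C_1d_n/t-r_0)_+\,m_n .$$
By Lemma 2(1) and the boundedness of $d_n$, there is $C_2>0$ with $(C_1d_n/t-r_0)_+\le C_2\ell_n$. So, for large $\sigma$,
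$$m_n\le\frac1{8C_2}\quad\Longrightarrow\quad W_{n-1}-W_n\ge\frac{G_n}2.\tag{13}$$

*Step 4: the dual iterates.* Let $H=Y^*-y^*$, a closed convex set containing $0$. For $\eta\in H$, the point $v^*$ minimizes $\ell+\langle A\cdot,\eta\rangle$. This function is affine on $F$, and $v^*$ is a relative interior point of $F$, so $\Pi_EA^*\eta=0$. Hence
$$m_n\le\|A\|\operatorname{dist}(\eta_n,H)+C\varepsilon .$$
Fix any sufficiently small $\zeta>0$. For large $\sigma$, the premise of (13) then holds whenever $\operatorname{dist}(\eta_n,H)\le2\zeta$.

Let $\gamma(\eta)=-\inf_v\{\ell(v)+\langle Av,\eta\rangle\}$. This function is finite, convex and nonnegative, and it vanishes exactly on $H$. By (10) and (11), $\|\pi_n+A^*\eta_{n-1}\|\le C\varepsilon$. Since $\operatorname{dom}\varphi$ is bounded, (10) gives
$$\ell_n+\langle Av_n,\eta_{n-1}\rangle\le-\gamma(\eta_{n-1})+C\varepsilon .$$
On the other hand, $\ell_n+\langle Av_n,\eta\rangle\ge0$ for $\eta\in H$. Subtracting these inequalities and using $\eta_n=\eta_{n-1}+\tau Av_n$, we get
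$$\|\eta_n-\eta\|^2\le\|\eta_{n-1}-\eta\|^2-2\tau\big(\gamma(\eta_{n-1})-C\varepsilon\big)\qquad(\eta\in H).\tag{14}$$

*Step 5: conclusion.* Let $R_1$ bound $\|\eta_1\|$ over all permitted starting points and all $\varepsilon\le1$, and put $R_2^2=(1+1/t)R_1^2+D_f^2$. If $R=\infty$, take $R_1=R_2=\infty$.

There is $\gamma_0>0$ such that $\gamma(\eta)\ge\gamma_0$ whenever $\|\eta\|\le R_2$ and $\operatorname{dist}(\eta,H)\ge\zeta$. For finite $R_2$ this follows from compactness. For bounded $H$ it follows from the convexity of $\gamma$ and the compactness of $\{\operatorname{dist}(\cdot,H)=\zeta\}$. Take $\sigma$ so large that $C\varepsilon\le\gamma_0/2$ in (14) and $\tau\|Av_n\|\le\zeta$.

As long as $\operatorname{dist}(\eta_{n-1},H)>\zeta$, inequality (14) with $\eta=0$ decreases the squared norm by at least $\tau\gamma_0$. So there is $k\ge1$ with $\operatorname{dist}(\eta_k,H)\le\zeta$ and $\|\eta_k\|\le R_1$.

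We show by induction that $\operatorname{dist}(\eta_n,H)\le2\zeta$ and $W_n\le W_k$ for all $n\ge k$. Suppose this holds for $n-1$. By (5),
$$\|\eta_{n-1}\|^2\le2\tau W_{n-1}\le2\tau W_k\le R_2^2 .$$
If $\operatorname{dist}(\eta_{n-1},H)\le\zeta$, the next step increases this distance by at most $\zeta$. Otherwise (14) shows that the distance does not increase. In both cases $\operatorname{dist}(\eta_n,H)\le2\zeta$, and (13) completes the induction.

Thus $W_{n-1}-W_n\ge G_n/2$ for all $n>k$, and $\sum G_n<\infty$. By (11), $\sum r_n^2<\infty$. Finally, $\varphi(v_n)=\mathsf P+\ell_n-\langle Av_n,y^*\rangle\to\mathsf P$. ∎

## 6. Global convergence and the duality gap

**Theorem 4.** *Let $f,g$ be proper, lsc, semialgebraic and face-convex, with bounded domains. For almost every $(c,b)$ for which problem (2) is feasible, the following statements about Algorithm 1 applied to (2) are equivalent.*

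1. *The duality gap is zero.*
2. *The global minimizer $x^*$ and the dual solution $y^*$ are unique. For every $\kappa>0$ with $\kappa\|L\|^2\le1$ there is $\sigma_0$ such that, for $\sigma\ge\sigma_0$ and $\tau=\kappa/\sigma$, every run from every starting point converges R-linearly to $(x^*,Lx^*,y^*)$.*
3. *There is a sequence of admissible step pairs with $\sigma\to\infty$ and $\tau\to0$, each of which has a run for which $(v_n)$ converges.*

**Proof.** Statement 2 clearly implies statement 3, and statement 3 implies statement 1 by Theorem 1.

Assume statement 1. By Proposition 1, the solutions are unique and form a regular saddle point satisfying (R4). Theorem 3 applies with $R=\infty$ and $H=\{0\}$. It remains to prove the linear rate. We keep the notation of the proof of Theorem 3 and take $\varepsilon\le1/4$.

For $n>k$ we have $\|\pi_n\|\le2\|A\|\zeta+C\varepsilon$. This bound is as small as we wish if $\zeta$ is small and $\sigma$ is large. Put $u=\operatorname{prox}_{\ell^{**}}(v^*+\pi_n)-v^*$. Then
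$$\|u\|\le\|\pi_n\|,\qquad\pi_n-u\in\partial\ell^{**}(v^*+u).$$
So (R4) applies to the pair $(v^*+u,\ s_n-u)$. Its first part gives
$$\ell_n\ge\ell(v^*+u)+\langle\pi_n-u,\ v_n-v^*-u\rangle .$$
Adding (10) with $v=v^*+u$, we obtain
$$\|u\|^2\le\langle u,v_n-v^*\rangle+\tfrac\varepsilon2\|v_n-v^*-u\|^2\le\|u\|r_n+\tfrac14(r_n^2+\|u\|^2).$$
Hence $\|u\|\le2r_n$. The second part of (R4) gives $\|\pi_n-u\|\le C(\|e_n\|+\|u\|)$, and therefore
$$\|y_n-y^*\|\le\|\pi_n\|\le C(\|e_n\|+r_n).$$

Now fix $\sigma$. By (7), (11) and (13), there is $K$ such that, for $n>k$,
$$W_n+r_n^2+\|y_n-y^*\|^2\le KG_n\le2K(W_{n-1}-W_n).$$
So $W_n$ decreases geometrically, and $r_n^2+\|y_n-y^*\|^2\le2KW_{n-1}$. ∎

**Remark 2.** The domain of $g$ need not be bounded if $g$ is convex and every nonempty set $\partial g^*(y)$ meets one fixed ball. Norms, polyhedral convex functions and indicators of closed convex cones have this property.

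To see this, let $n\ge2$, put $\bar w=L(2x_n-x_{n-1})$, and take $w^\circ\in\partial g^*(y_{n-1})$ in that ball. Monotonicity gives $\langle\bar w-w_n,w_n-w^\circ\rangle\ge0$, so $\|w_n-\bar w\|\le\|\bar w-w^\circ\|$. Thus $w_n$ is bounded independently of the steps and the run.

After its first iteration, every run is therefore a run for $g$ restricted to a large ball. This restriction changes neither the values nor the primal and dual solutions. One ball suffices for all $b$ in a bounded set, and a countable union of null sets is null. So Theorem 4 extends to semialgebraic $g$ of this kind.

## 7. Applications and examples

### 7.1. Semidefinite programming with truncated projections

Consider the problem
$$\min\{\langle c,x\rangle:Lx=b,\ x\succeq0\}\tag{15}$$
over symmetric $d\times d$ matrices. Fix $1\le k<d$, and take $g=\iota_{\{b\}}$ and $f=\langle c,\cdot\rangle+\iota_{\{x\succeq0,\ \operatorname{rank}x\le k\}}$. The primal update of Algorithm 1 is
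$$x_n=\sum_{i\le k}(\lambda_i)_+u_iu_i^{\mathsf T},$$
where $(\lambda_i,u_i)$ are the eigenpairs of $x_{n-1}-\sigma(c+L^*y_{n-1})$ in decreasing order. Only $k$ eigenpairs are needed.

Such truncations are used by Souto, Garcia and Veiga (2022). For projected gradient methods, Garber (2021) justifies them near a solution. With a long step, no warm start is required.

**Theorem 5.** *Let $x^*$ be feasible for (15), and let $y^*$ satisfy $S=c+L^*y^*\succeq0$ and $Sx^*=0$. Suppose that the $(k+1)$-st smallest eigenvalue $\beta$ of $S$ is positive, and that*
$$\sigma>\|x^*\|_{\rm op}/\beta,\qquad\sigma\tau\|L\|^2<1.$$
*Then every run is bounded, and all cluster points of $(x_n)$ solve (15). The averages $\bar x_N$ satisfy $\|L\bar x_N-b\|+|\langle c,\bar x_N-x^*\rangle|=O(1/N)$.*

**Proof.** Let $\xi=x_{n-1}-\sigma(c+L^*y_{n-1})$ and $\lambda=(\lambda_k)_+$. Let $\Pi$ project onto the span of $u_1,\dots,u_k$, and let $\Pi_*$ project onto the span of $k$ lowest eigenvectors of $S$. Then
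$$\xi-x_n\preceq\lambda(I-\Pi),\quad x_n\succeq\lambda\Pi,\quad x^*\preceq\|x^*\|_{\rm op}\Pi_*,\quad S\succeq\beta(I-\Pi_*).$$
The two projections have equal rank, so $\langle I-\Pi,\Pi_*\rangle=\langle\Pi,I-\Pi_*\rangle$. Therefore
$$\langle\xi-x_n,x^*\rangle\le\lambda\|x^*\|_{\rm op}\langle\Pi,I-\Pi_*\rangle\le\frac{\|x^*\|_{\rm op}}\beta\langle S,x_n\rangle .$$
We also have $\langle\xi-x_n,x_n\rangle=0$, $w_n=b$, and $p_n+L^*y^*=S+(\xi-x_n)/\sigma$. So (9) gives
$$V_{n-1}-V_n\ge\delta_n+\Big(1-\frac{\|x^*\|_{\rm op}}{\sigma\beta}\Big)\langle S,x_n\rangle .$$
The operator $M$ is positive definite, so the run is bounded. Summing and using (7) shows that $\|Lx_n-b\|^2$ and $\langle S,x_n\rangle$ are summable. Cluster points are therefore feasible and complementary to $S$, hence optimal.

The identity in (7) gives $\|L\bar x_N-b\|=O(1/N)$. Finally, $\langle c,\bar x_N-x^*\rangle=\langle S,\bar x_N\rangle-\langle y^*,L\bar x_N-b\rangle=O(1/N)$. ∎

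### 7.2. Binary feasibility problems

**Corollary 1.** *Let $B\subset\{0,1\}^d$, let $K$ be a polyhedron, and suppose that $K\cap\operatorname{conv}B=\{x^*\}$ with $x^*\in B$. From every $\xi_0$, the Douglas–Rachford iteration*
$$x_n\in\operatorname{proj}_B(\xi_{n-1}),\qquad\xi_n=\xi_{n-1}+\operatorname{proj}_K(2x_n-\xi_{n-1})-x_n$$
*satisfies $x_n=x^*$ for all large $n$.*

**Proof.** We may assume $B\ne\{x^*\}$. The compact set $\operatorname{conv}(B\setminus\{x^*\})$ does not contain $x^*$. It is disjoint from the closed set $x^*+\operatorname{cone}(K-x^*)$, since a common point would produce a segment in $K\cap\operatorname{conv}B$.

By strict separation, there is $y^*$ such that $\langle y^*,\cdot-x^*\rangle$ is nonpositive on $K$ and positive on $B\setminus\{x^*\}$. Scale $y^*$ so that $\langle y^*,x-x^*\rangle\ge\|x-x^*\|^2$ on $B$. Now apply Theorem 2 with $f=\iota_B$, $g=\iota_K$, $L=I$, $\sigma=\tau=1$ and $\alpha=2$. Since $B$ is finite, convergence implies that the sequence is eventually constant. ∎

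### 7.3. Limits of the main theorem

**Example 2 (The exceptional set is needed).** Let $f=\iota_{\{0,1\}^2}$, let $L$ be the sum of the two coordinates, and let $g=\iota_{\{1\}}$. The duality gap is zero. From a point with equal coordinates there is a run that stays in $\{(0,0),(1,1)\}$, and so never approaches a solution.

**Example 3 (Face-convexity is needed).** Let
$$K=[-0.1,\,0.1]\cup\{\pm34\}\cup\{\pm(6j+i):j=0,\dots,4,\ i\in\{3,4,6\}\}.$$
Take $f=\iota_{K\times[-1,1]}$, $g=\iota_{\{0\}}$ and $L=\operatorname{diag}(1,32)$. For every $c$ and every $b$ with $\|b\|<0.1$, the only solution of $Lx+b=0$ lies in $\operatorname{dom}f$. So (2) has no duality gap on an open set of parameters. We show that every admissible pair of steps has a nonconvergent run.

Admissibility means $\kappa=\sigma\tau\le1/1024$. Consider only first coordinates, and put $u_n=\sigma(c_1-y_n)$. Then
$$x_n\in\operatorname{proj}_K(x_{n-1}+u_{n-1}),\qquad u_n=u_{n-1}-\kappa(2x_n-x_{n-1}+b_1).$$
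Start at $x=-34$ with $u<2$. The point stays there while $u$ increases, and it jumps to $-30$ at some value $\bar u\in[2,2+35\kappa]$. As long as $2<u<2.5$, the positions from then on are
$$-30,-28,-27,\ -24,-22,-21,\ \dots,\ -6,-4,-3,\ -0.1,\ 3,6,9,\dots,30,\ 34 .$$
Call them $\xi_1,\dots,\xi_{27}$. At $\xi_j$ we have $u=\bar u-\kappa T_j$, where
$$T_j=34+\xi_j+\sum_{i\le j}(\xi_i+b_1).$$

We claim that $-300<T_j<0$ for $j\le26$. The lower bound holds because the negative positions sum to $-245.1$. For the upper bound, note that $T_j-jb_1$ is at most $-24$ while $\xi_j<0$. Over the positive positions it increases to $-16.1$ at $j=26$, and $|jb_1|<2.6$.

Hence $2<u<2+335\kappa<2.5$ throughout, and the run reaches $34$ with $u>-2$. By symmetry it returns to $-34$, and it oscillates forever.

## References

- Allen-Zhu, Z., Hazan, E., Hu, W., Li, Y. (2017). Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. *NeurIPS*.
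- Aragón Artacho, F. J., Borwein, J. M., Tam, M. K. (2016). Global behavior of the Douglas–Rachford method for a nonconvex feasibility problem. *J. Global Optim.* 65.
- Atenas, F., Solodov, M. (2026). Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197.
- Bauschke, H. H., Dao, M. N. (2017). On the finite convergence of the Douglas–Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces. *SIAM J. Optim.* 27.
- Bednarczuk, E. M., Tran, T. H., Syga, M. (2024). Primal-dual algorithm for weakly convex functions under sharpness conditions. arXiv:2410.20977.
- Benoist, J. (2015). The Douglas–Rachford algorithm for the case of the sphere and the line. *J. Global Optim.* 63.
- Chambolle, A., Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.
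- van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Drusvyatskiy, D., Ioffe, A. D., Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.
- Evens, B., Latafat, P., Patrinos, P. (2023). Convergence of the Chambolle–Pock algorithm in the absence of monotonicity. arXiv:2312.06540.
- Garber, D. (2021). On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. *SIAM J. Optim.* 31.
- Garber, D. (2026). Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.
- Garber, D., Livney, T., Sabach, S. (2023). Faster projection-free augmented Lagrangian methods via weak proximal oracle. *AISTATS*.
- He, B., Yuan, X. (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5.
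- Li, G., Pong, T. K. (2016). Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.* 159.
- Möllenhoff, T., Strekalovskiy, E., Moeller, M., Cremers, D. (2015). The primal-dual hybrid gradient method for semiconvex splittings. *SIAM J. Imaging Sci.* 8.
- Nedić, A., Ozdaglar, A. (2009). Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.* 19.
- *On the Chambolle–Pock method for weakly convex-strongly concave problems* (2026). arXiv:2612.33527.
- Rockafellar, R. T., Wets, R. J.-B. (1998). *Variational Analysis*. Springer.
- Souto, M., Garcia, J. D., Veiga, Á. (2022). Exploiting low-rank structure in semidefinite programming by approximate operator splitting. *Optimization* 71.
- Themelis, A., Patrinos, P. (2020). Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30.
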